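\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{xmp}{Example}
\newtheorem{dfn}{Definition}

\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\AN}{\mathbf{AN}}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\FA}{\mathbf{FA}}
\newcommand{\ADJ}{\mathbf{ADJ}}
\newcommand{\HM}{\mathbf{HM}}
\newcommand{\Sep}{\mathbf{Sep}}
\newcommand{\fc}[2]{\langle #1 \mid #2 \rangle}

\title[Continuous Bayesian network models under selection]{Continuous Bayesian Network Models under Selection and Marginalisation: Closure, Equivalence, and Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

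\begin{document}

\begin{abstract}
When a sample is drawn from a selected subpopulation, a causal Bayesian network (BN) constrains its distribution in ways that conditional independence does not capture. In this work, BN models under selection, with unrestricted hidden variables, are characterised up to closure in total variation when the observed variables are continuous or otherwise take infinitely many values and the probability of selection may be arbitrarily small. The closure is that of a hierarchical model combined with a hidden-variable model without selection. In this setting, equivalence up to closure reduces to the same problem without selection, and the compelled ancestors of the selection variables are found by Graham's reduction of a hypergraph. For categorical variables with $d$ levels, the description of the model is accurate to order $1/d$, which is sharp. Finally, for arbitrary state spaces, a sound and complete graphical criterion is given for factorisation constraints, and FCI is extended to an algorithm that, given an oracle for those constraints, finds every edge mark that they determine.
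\end{abstract}

\maketitle

\section{Introduction}

Whether an individual enters a study often depends on the variables being studied. The data then describe a subpopulation, and the independences that would have revealed causal structure in the population may be lost. Other traces of that structure can survive, as in the following example, whose graph is taken from \citet{armen2018}.

\begin{xmp}
\label{xmp:clinic}
Suppose that age ($O_1$) affects blood pressure ($O_2$) and cholesterol ($O_3$), and that referral to a clinic ($S$) depends on the last two. Among referred patients, no conditional independence need hold. Their density is nevertheless proportional to $p(o_1)\,p(o_2 \mid o_1)\,p(o_3 \mid o_1)\,p(\hat{s} \mid o_2, o_3)$, in which no factor involves all three variables.
\end{xmp}

The conditional independences (CIs) of a Bayesian network (BN) model under selection and marginalisation are represented by a \emph{maximal ancestral graph} (MAG) \citep{richardson2002}, and the FCI algorithm finds all the edge marks that they determine \citep{spirtes1999,zhang2008}. Without selection, the remaining equality constraints on categorical variables are also known. They are those of the \emph{nested Markov model} \citep{richardson2023,evans2018}, and can be read from a marginal directed acyclic graph (mDAG) \citep{evans2016}.

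Less is known under selection. \citet{lauritzen1999} showed that selection can generate every categorical hierarchical model. Building on \citet{evans2015}, \citet{armen2018} computed a constraint that is neither a CI nor a factorisation, and reduced the characterisation problem without hidden variables to the compelled ancestors of the selection variables. They proposed representing the constraints by graphs, unifying those graphs with mDAGs, characterising the equivalence classes, and learning them. \citet{carey2025} introduced unified graphs and characterised their equivalence under interventions; for passive observation, they gave sufficient conditions. Rank constraints are available in linear Gaussian models with linear selection \citep{dai2025}.

In this work, the model is characterised up to closure when the observed variables take infinitely many values, for any number of hidden and selection variables and with no lower bound on the probability of selection (Theorem \ref{thm:closure}). What remains of selection is one hierarchical model; everything else is a hidden-variable model without selection. Constraints of the kind computed by Armen and Evans therefore cannot be tested in this setting. In the same setting, equivalence is reduced to equivalence without selection (Theorem \ref{thm:equivalence}); the latter problem is not solved here. For arbitrary state spaces, the factorisation constraints are read from the graph (Theorem \ref{thm:separation}), the graphs that share them are characterised (Theorem \ref{thm:factorisation_equivalence}), and an extension of FCI is shown to be complete given an oracle for them (Theorem \ref{thm:algorithm}). The extension can find a definite cause where FCI orients nothing.

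Several devices are borrowed. The proof of Theorem \ref{thm:closure} combines Lauritzen's construction with the cemetery state of a killed Markov chain and with the guess-and-discard strategy behind the detection loophole in Bell experiments \citep{pearle1970}. The separation criterion refines moralisation \citep{lauritzen1990} using the boundaries that appear in the theory of collapsibility \citep{asmussen1983}. A related description of Markov equivalence by sets of interacting variables was given by \citet{hu2020}. The proofs are collected in the appendix.

\section{Background}

Sets are written in boldface, and $X$ also stands for $\{X\}$. The parents, ancestors, and adjacent nodes of $X$ are denoted by $\PA(X)$, $\AN(X)$, and $\ADJ(X)$; every node is its own ancestor. Throughout, $\cG$ is a directed acyclic graph (DAG) over $\bs{O} \dot{\cup} \bs{H} \dot{\cup} \bs{S}$, the \emph{observed}, \emph{hidden}, and \emph{selection} variables. DAGs that are compared share $\bs{O}$ but need not share $\bs{H}$ or $\bs{S}$. Selection variables are binary and have no children; edges out of them can always be removed by substituting their selected values $\hat{\bs{s}}$ \citep[cf.][Lemma 3]{armen2018}. The \emph{family} of $X$ is $\FA(X) = (X \cup \PA(X)) \setminus \bs{S}$. The set of observed ancestors of the selection variables is denoted by
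\begin{displaymath}
\bs{U} = \AN(\bs{S}) \cap \bs{O}.
\end{displaymath}

Each $X \in \bs{O}$ has a standard Borel state space with a reference probability measure $\mu_X$ that is not a point mass. $X$ is \emph{categorical} if $\mu_X$ is concentrated on finitely many atoms, called its \emph{levels}, and \emph{infinite} otherwise. Continuous variables and unbounded counts are infinite. Hidden variables take values in $[0,1]$, with Lebesgue measure. All distributions have densities with respect to the product of the reference measures, and densities are denoted by lowercase letters. The margin of $Q$ over $\bs{W}$ is denoted by $Q_{\bs{W}}$. Distances and closures refer to the total variation distance $\|Q - Q'\| = \sup_E |Q(E) - Q'(E)|$.

\begin{dfn}[Model under selection and marginalisation]
$\bs{M}(\cG)$ is the set of conditional distributions of $\bs{O}$ given $\bs{S} = \hat{\bs{s}}$ that arise from densities $\prod_X p(x \mid \bs{pa}(X))$ over all the nodes of $\cG$ with $p(\hat{\bs{s}}) > 0$.
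\end{dfn}

A \emph{conditional DAG} is a DAG in which some parentless nodes are \emph{fixed}. Its \emph{marginal model} consists of the conditional distributions of the other observed nodes given the fixed ones that are obtained by multiplying a conditional density for each non-fixed node given its parents and integrating out the hidden nodes.

\begin{dfn}[Hierarchical model]
A \emph{complex} $\bs{F}$ over $\bs{W}$ is a collection of subsets of $\bs{W}$, called \emph{faces}, that contains the singletons and is closed under taking subsets. Its maximal faces are called \emph{facets}. The \emph{hierarchical model} $\HM(\bs{F})$ is the set of distributions over $\bs{W}$ whose density is a product of nonnegative functions of the values of faces.
\end{dfn}

The reader is referred to \citet{richardson2002} and \citet{zhang2008} for the definitions of MAGs, m-separation, and discriminating paths. Two MAGs are \emph{Markov equivalent} if they have the same m-separations, and two DAGs are called Markov equivalent if their MAGs are. The following results are used.
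\begin{itemize}
\item[(M1)] The m-separations in the MAG of $\cG$ are the CIs that hold throughout $\bs{M}(\cG)$. Two nodes are adjacent in it if and only if no set separates them. An edge between $X$ and $Y$ has a tail at $X$ if $X \in \AN(Y \cup \bs{S})$, and an arrowhead otherwise. There is no arrowhead at a node that has an undirected edge. Every MAG is the MAG of its \emph{canonical DAG}, which replaces each bidirected edge by a hidden common parent and each undirected edge by a selected common child \citep{richardson2002}.
\item[(M2)] Two MAGs are Markov equivalent if and only if they have the same skeleton, the same unshielded colliders, and the same colliders on paths that are discriminating in both \citep{spirtes1997}. In either configuration, the node in question is a collider if and only if it is absent from a set that separates the end nodes, whichever such set is chosen. Hence, MAGs with the same skeleton and a common separating set for each nonadjacent pair are Markov equivalent. Also, the induced subgraphs of Markov equivalent MAGs over a common set are Markov equivalent MAGs.
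\item[(M3)] Given the skeleton of a MAG and a separating set for each nonadjacent pair, the orientation rules of FCI return exactly the edge marks shared by all Markov equivalent MAGs \citep{zhang2008}.
\end{itemize}

\section{Results}

The characterisation is based on the following complex.

\begin{dfn}[Interaction complex]
Let $\bs{W} \subseteq \bs{O}$, and consider only the families of the nodes in $\AN(\bs{W} \cup \bs{S})$. Link two nodes of $\AN(\bs{W} \cup \bs{S}) \setminus (\bs{W} \cup \bs{S})$ if they lie in a common family, and call the connected components \emph{blocks}. The \emph{boundary} $\partial\bs{B}$ of a block $\bs{B}$ is the set of nodes in $\bs{W}$ that share a family with a node in $\bs{B}$. The \emph{interaction complex} $\bs{F}_{\cG}(\bs{W})$ consists of the subsets of the boundaries and the subsets of the families contained in $\bs{W}$. The complex $\bs{F}_{\cG}(\bs{U})$ is called the \emph{selection complex} of $\cG$.
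\end{dfn}

\begin{dfn}[Reduced model]
The \emph{residual graph} $\cR$ is the conditional DAG with fixed nodes $\bs{U}$, the nodes of $\cG$ outside $\AN(\bs{S})$, and a new parentless hidden node $L_{\bs{B}}$ for each block $\bs{B}$ of the selection complex. Each node outside $\AN(\bs{S})$ keeps its parents, except that parents in a block $\bs{B}$ are replaced by $\partial\bs{B} \cup L_{\bs{B}}$. The \emph{reduced model} $\bs{N}(\cG)$ is the set of distributions with density
\begin{displaymath}
q(\bs{u})\, q(\bs{o} \setminus \bs{u} \mid \bs{u}),
\end{displaymath}
where the first factor is in $\HM(\bs{F}_{\cG}(\bs{U}))$ and the second is in the marginal model of $\cR$.
\end{dfn}

For a distribution $Q$ over $\bs{O}$, let
\begin{displaymath}
\varepsilon(Q) = \sum_{X \in \bs{U}} \inf \{ Q(X \in E) : \mu_X(E) > 0 \}.
\end{displaymath}
An infinite variable contributes zero to this sum, and a categorical one contributes the probability of its rarest level.

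\begin{thm}
\label{thm:closure}
$\bs{M}(\cG) \subseteq \bs{N}(\cG)$, and every $Q \in \bs{N}(\cG)$ satisfies
\begin{displaymath}
\inf_{Q' \in \bs{M}(\cG)} \|Q - Q'\| \le \varepsilon(Q).
\end{displaymath}
In particular, if the variables in $\bs{U}$ are infinite, then $\overline{\bs{M}(\cG)} = \overline{\bs{N}(\cG)}$. If all observed variables are categorical, then every $Q \in \bs{N}(\cG)$ with $\varepsilon(Q) = 0$ is in $\bs{M}(\cG)$.
\end{thm}

The approximating networks may select a very small fraction of the population. They can be taken to have positive densities and positive selection probabilities, by mixing each conditional distribution with a small multiple of a positive one.

\begin{xmp}
Let $\cG$ have edges $O_1 \rightarrow H_1 \rightarrow S \leftarrow H_2 \leftarrow O_2$ and $H_1 \rightarrow O_3 \rightarrow O_4 \rightarrow O_5 \leftarrow H_2$. The only block is $\{H_1, H_2\}$, with boundary $\{O_1, O_2\}$. For continuous variables, the model has the same closure as that of the DAG without selection in which $O_1 \rightarrow O_2$, $O_3 \rightarrow O_4 \rightarrow O_5$, and both $O_3$ and $O_5$ are children of $O_1$, $O_2$, and one hidden variable.
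\end{xmp}

Theorem \ref{thm:closure} limits the power of any test that uses constraints beyond those of the reduced model.

\begin{crl}
\label{crl:tests}
Suppose that a test based on $n$ independent observations rejects with probability at most $\alpha$ under every distribution in $\bs{M}(\cG)$. Then it rejects with probability at most $\alpha + n\,\varepsilon(Q)$ under every $Q \in \bs{N}(\cG)$.
\end{crl}

When each variable has $d$ levels, $\varepsilon(Q) \le |\bs{U}|/d$. The next example shows that the order in $d$ cannot be improved.

\begin{xmp}
Let $\cG$ have edges $O_1 \rightarrow O_3 \leftarrow O_2$ and $O_3 \rightarrow S$, with $d \ge 2$ levels for each observed variable. $\bs{N}(\cG)$ is saturated. Under $Q$, let $(O_1, O_2)$ have the uniform distribution $R$ on the diagonal, and let $O_3$ be independent and uniform. $R$ is at distance at least $1 - d^{-1/2}$ from every product distribution $(a_i b_j)$, because
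\begin{displaymath}
\sum_i \min(1/d, a_i b_i) \le \sum_i \sqrt{a_i b_i / d} \le d^{-1/2}.
\end{displaymath}
Let $Q' \in \bs{M}(\cG)$ and $\delta = \|Q - Q'\|$. If $\delta < 1/d$, every level of $O_3$ has positive probability under $Q'$. The population distribution of $(O_1, O_2)$, which is a product, is then a mixture of the distributions $Q'(\cdot \mid o_3)$, so one of them is at distance at least $1 - d^{-1/2}$ from $R$. By the triangle inequality, their average distance from $R$ is at most $2\delta$. In all cases, therefore, $\delta \ge (1 - d^{-1/2})/(2d) > 1/(7d)$.
\end{xmp}

Part of the selection complex can be traded for directed edges.

\begin{dfn}[Core]
Starting from the selection complex, repeatedly choose a node that lies in exactly one facet and delete it from every face. The set $\bs{K}$ of remaining nodes is the \emph{core} of $\cG$, and the remaining complex $\bs{C}$ is its \emph{core complex}. Add to $\cR$ an edge into each deleted node from every other node of the facet from which it was deleted, and treat the fixed nodes as ordinary observed nodes. The DAG $\cG^*$ is obtained from the result by adding a selected common child for each facet of $\bs{C}$. The DAG $\cG^\circ$, which has no selection variables, is obtained by adding a complete DAG over $\bs{K}$ instead.
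\end{dfn}

The procedure is Graham's reduction, and the core is empty exactly when the selection complex is decomposable \citep{beeri1983}. The order of the deletions is immaterial, since a node that lies in one facet continues to do so when other nodes are deleted.

\begin{lmm}
\label{lmm:core}
$\bs{N}(\cG) = \bs{N}(\cG^*) = \{ Q \in \bs{M}(\cG^\circ) : Q_{\bs{K}} \in \HM(\bs{C}) \}$.
\end{lmm}

For categorical observed variables, \citet{evans2018} proved that $\bs{M}(\cG^\circ)$ is contained in the nested Markov model of $\cG^\circ$ and that every polynomial vanishing on the former vanishes at the positive distributions in the latter. This yields all the equality constraints when the population may contain levels that are never selected.

\begin{crl}
\label{crl:equalities}
Let the observed variables be categorical, and give each variable in $\bs{U}$ one extra level. The distributions in $\bs{M}(\cG)$ under which the extra levels have probability zero form the reduced model over the original levels. Every polynomial that vanishes on them vanishes at each positive $Q$ in the nested Markov model of $\cG^\circ$ such that $Q_{\bs{K}} \in \HM(\bs{C})$.
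\end{crl}

In the final example of \citet{armen2018}, one family contains all the observed variables, so the reduced model is saturated. Their constraint thus relies on the population having no unseen levels. The constraints defined next rely on no such assumption.

\begin{dfn}[Factorisation constraint]
Let $\bs{A}$ and $\bs{Z}$ be disjoint subsets of $\bs{O}$ with $|\bs{A}| \ge 2$. For two values $\bs{a}$ and $\bs{a}'$ of $\bs{A}$ and for $\bs{I} \subseteq \bs{A}$, let $\bs{a}^{\bs{I}}$ agree with $\bs{a}'$ on $\bs{I}$ and with $\bs{a}$ elsewhere. $Q$ satisfies the \emph{factorisation constraint} $\fc{\bs{A}}{\bs{Z}}$ if
\begin{equation}
\label{eq:cross}
\prod_{|\bs{I}| \text{ even}} q(\bs{a}^{\bs{I}}, \bs{z}) = \prod_{|\bs{I}| \text{ odd}} q(\bs{a}^{\bs{I}}, \bs{z})
\end{equation}
for almost all $(\bs{a}, \bs{a}', \bs{z})$. $\cG$ \emph{entails} the constraint if every $Q \in \bs{M}(\cG)$ satisfies it.
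\end{dfn}

For $|\bs{A}| = 2$ this is a CI, and for $|\bs{A}| = 3$ it is the condition of no three-way interaction \citep{bartlett1935}.

\begin{thm}
\label{thm:separation}
Whatever the state spaces, $\cG$ entails $\fc{\bs{A}}{\bs{Z}}$ if and only if $\bs{A}$ is not a face of $\bs{F}_{\cG}(\bs{A} \cup \bs{Z})$.
\end{thm}

The proof uses only one bit of each variable. Hence, if all variables, including the hidden ones, are made categorical, a constraint that is not entailed is a nontrivial polynomial condition on the parameters and fails almost everywhere.

A set $\bs{A}$ with $|\bs{A}| \ge 2$ is \emph{separable} if $\cG$ entails $\fc{\bs{A}}{\bs{Z}}$ for some $\bs{Z}$. A \emph{clique} is a set of at least two nodes that are pairwise adjacent in the MAG of $\cG$, that is, pairwise inseparable. According to the lemma below, only selection can make a clique separable.

\begin{lmm}
\label{lmm:cliques}
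\leavevmode
\begin{enumerate}
\item A subset of $\bs{U}$ with at least two nodes is separable if and only if it is not a face of the selection complex.
\item Every separable clique is contained in $\bs{U}$.
\item If $\bs{A}$ is a separable clique and $X \in \bs{A}$, then $\cG$ entails $\fc{\bs{A}}{\bs{Z}}$ for some set $\bs{Z}$ of nodes adjacent to $X$ in the MAG.
\end{enumerate}
\end{lmm}

\begin{thm}
\label{thm:factorisation_equivalence}
For DAGs $\cG$ and $\cG'$, the following are equivalent:
\begin{enumerate}
\item they entail the same factorisation constraints;
\item they are Markov equivalent and have the same separable cliques;
\item they are Markov equivalent and have the same core complex.
\end{enumerate}
\end{thm}

Call $\cG$ and $\cG'$ \emph{equivalent up to closure} if $\overline{\bs{M}(\cG)} = \overline{\bs{M}(\cG')}$. This relation also takes Verma constraints and inequality constraints into account. The second part of the next theorem is a counterpart, for this relation, of the results of \citet{armen2018} on compelled ancestors.

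\begin{thm}
\label{thm:equivalence}
Suppose that the observed variables are infinite.
\begin{enumerate}
\item $\cG$ and $\cG'$ are equivalent up to closure if and only if they have the same core complex and $\cG^\circ$ and $(\cG')^\circ$ are equivalent up to closure.
\item An observed variable is an ancestor of the selection variables in every DAG equivalent to $\cG$ up to closure if and only if it is in the core. In $\cG^*$, which is such a DAG, there are no other observed ancestors. In particular, $\cG$ is equivalent up to closure to a DAG without selection if and only if its selection complex is decomposable.
\item If neither DAG has hidden variables, equivalence up to closure holds if and only if the conditions of Theorem \ref{thm:factorisation_equivalence} do.
\end{enumerate}
\end{thm}

For structure learning, Theorem \ref{thm:factorisation_equivalence} is translated into edge marks.

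\begin{lmm}
\label{lmm:mags}
A MAG is the MAG of some DAG that entails the same factorisation constraints as $\cG$ if and only if it is Markov equivalent to the MAG of $\cG$ and, for every separable clique $\bs{A}$,
\begin{itemize}
\item[(i)] there is no arrowhead at any node in $\bs{A}$, and
\item[(ii)] if $\bs{A} \cup Y$ is an inseparable clique, then $X \rightarrow Y$ for every $X \in \bs{A}$.
\end{itemize}
\end{lmm}

Algorithm \ref{alg:learn} imposes these two conditions through auxiliary nodes, so that the existing orientation rules can derive their consequences. At line \ref{line:sepsets}, the nonadjacent pairs of the enlarged skeleton are given the following separating sets.
\begin{itemize}
\item[(a)] Opposite nodes of an added cycle are given the other two nodes of the cycle. A new node on the cycle at $X$ and a node off that cycle are given $\{X\}$.
\item[(b)] Nodes $X, Y \in \bs{O}$ are given $\Sep(X, Y) \cup \bs{D}$.
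\item[(c)] A node $D \in \bs{D}$ added for $\bs{A}$ and a node $Y \in \bs{O} \setminus \bs{A}$ that is not adjacent to some $X \in \bs{A}$ are given $\Sep(X, Y) \cup (\bs{D} \setminus D)$.
\item[(d)] Every remaining pair $\{D, Y\}$, where $D \in \bs{D}$, is given $\bs{D} \setminus \{D, Y\}$.
\end{itemize}

\begin{algorithm}
\caption{FCI with factorisation constraints. The input is an oracle for the factorisation constraints entailed by a DAG with observed variables $\bs{O}$.}
\label{alg:learn}
\begin{algorithmic}[1]
\State{Run the adjacency search of FCI to obtain the skeleton and separating sets $\Sep(X, Y)$}
\ForAll{cliques $\bs{A}$ with $|\bs{A}| \ge 3$}
\State{Choose $X \in \bs{A}$}
\State{Mark $\bs{A}$ as separable if $\fc{\bs{A}}{\bs{Z}}$ holds for some $\bs{Z} \subseteq \ADJ(X) \setminus \bs{A}$}
\EndFor
\State{Let $\bs{T}$ be the union of the separable cliques, and let $\bs{D} \gets \emptyset$}
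\ForAll{$X \in \bs{T}$}
\State{Add three new nodes that form a chordless cycle of length four with $X$}
\EndFor
\ForAll{separable cliques $\bs{A}$}
\State{Add two new nodes to the skeleton and to $\bs{D}$}
\State{Join both to every $Y \in \bs{O}$ such that $\bs{A} \cup Y$ is an inseparable clique}
\EndFor
\State{Assign separating sets according to (a)--(d)} \label{line:sepsets}
\State{Apply the orientation rules of FCI to the enlarged skeleton}
\State{\Return the induced subgraph over $\bs{O}$}
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:algorithm}
Given an oracle for the factorisation constraints entailed by $\cG$, Algorithm \ref{alg:learn} returns the skeleton of the MAG of $\cG$ with exactly those edge marks that are shared by the MAGs of all DAGs entailing the same factorisation constraints. Besides the queries of FCI, it makes at most $|\bs{O}|\, 3^{\Delta}$ queries, where $\Delta$ is the maximum degree of the skeleton.
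\end{thm}

\begin{xmp}
Extend the DAG of Example \ref{xmp:clinic} with a treatment $O_4$, whose parents are $O_1$, $O_2$, and $O_3$, and an outcome $O_5$, whose only parent is $O_4$. The MAG has a chordal skeleton and no unshielded colliders, and FCI orients nothing. The clique $\{O_1, O_2, O_3\}$ is separable, whereas $\{O_1, O_2, O_3, O_4\}$ is not. Algorithm \ref{alg:learn} returns an undirected triangle over $\{O_1, O_2, O_3\}$, an edge from each of these nodes into $O_4$, and $O_4 \rightarrow O_5$. Thus, the sample is found to be selected, and the treatment is found to be a cause of the outcome, even though hidden variables are allowed.
\end{xmp}

\section{Conclusion and future work}

For observed variables with infinitely many values, a BN model under selection and marginalisation was shown to have the same closure as a hierarchical model over its core combined with a hidden-variable model without selection. In that setting, the core complex is an invariant of the closure, and the core is the set of compelled ancestors of the selection variables. For arbitrary state spaces, the factorisation constraints were characterised, and an oracle algorithm was given that extracts every edge mark that they determine.

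Several questions remain. The algorithm does not use the Verma constraints or the inequality constraints of $\cG^\circ$, and its application to samples requires tests of Equation \ref{eq:cross} under suitable regularity conditions. Moreover, the reduced model can be much larger than the model itself when selection acts through a variable with few levels, as in a case--control study, or when the probability of selection is known to be large.

\appendix
\section*{Appendix -- proofs}

When variables are integrated out of one factor of a density, the integral can be infinite only where the product of the other factors vanishes, up to a null set. It is set to zero there.

\begin{lmm}
\label{lmm:sound}
Let $Q \in \bs{M}(\cG)$ and $\bs{W} \subseteq \bs{O}$. Then $Q_{\bs{W}} \in \HM(\bs{F}_{\cG}(\bs{W}))$. Moreover, given $\bs{W}$ and $\bs{S} = \hat{\bs{s}}$, the blocks are independent, and the distribution of each depends only on its boundary.
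\end{lmm}
\begin{proof}
Integrating out the nodes outside $\AN(\bs{W} \cup \bs{S})$ in reverse topological order and setting $\bs{S} = \hat{\bs{s}}$ leaves a product of functions of families. Each family either is contained in $\bs{W}$ or meets exactly one block $\bs{B}$, in which case it is contained in $\bs{B} \cup \partial\bs{B}$. Grouping the factors by block gives the second claim, and integrating out the blocks gives the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closure}]
\emph{Inclusion:} Apply Lemma \ref{lmm:sound} with $\bs{W} = \bs{U}$. The margin over $\bs{U}$ is in the required hierarchical model. In the selected population, each block $\bs{B}$ can be generated as a measurable function of $\partial\bs{B}$ and an independent uniform variable $L_{\bs{B}}$ \citep[Lemma 3.22]{kallenberg2002}. Selection does not change the conditional densities of the nodes outside $\AN(\bs{S})$, and substituting these functions into them gives conditional densities for $\cR$. Thus, $\bs{M}(\cG) \subseteq \bs{N}(\cG)$.

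\emph{Discretisation:} Let $Q \in \bs{N}(\cG)$ and write
\begin{displaymath}
q(\bs{u}) \propto \prod_{X} \phi_X(\bs{fa}(X)) \prod_{\bs{B}} \phi_{\bs{B}}(\partial\bs{b}),
\end{displaymath}
where $X$ ranges over the nodes in $\AN(\bs{S})$ whose family is contained in $\bs{U}$. Call $Q$ \emph{simple} if the state space of each node in $\bs{U}$ and of each $L_{\bs{B}}$ has a finite partition into \emph{cells} such that the functions $\phi$ and the conditional densities of the nodes outside $\AN(\bs{S})$ can be chosen to depend on these nodes only through their cells.

Simple distributions are dense in $\bs{N}(\cG)$. To see this, first truncate the functions $\phi$ at a large constant and renormalise. By monotone convergence, this changes $Q$ arbitrarily little. Next, take increasing sequences of finite partitions that generate the $\sigma$-algebras, and average the functions $\phi$ and the conditional densities over the cells with respect to the reference measures. By martingale convergence, the averages converge in $L^1$. Since the functions $\phi$ are bounded, their product converges in $L^1$, and hence so does the density of $\bs{U}$. The distance between the old and new joint distributions is at most the distance between their margins over $\bs{U}$ plus the sum, over the other nodes, of the expected distance between the old and new conditional distributions, the expectation being taken under the old joint distribution. Each of the latter distances is bounded by one and tends to zero in reference measure. As the parents have a joint density, the expectations tend to zero.

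If all observed variables are categorical, then $Q$ is already simple. Indeed, the table $q(\bs{o} \setminus \bs{u} \mid \bs{u})$ is the expectation over $L_{\bs{B}}$ of a bounded vector of finite dimension. By Carath\'eodory's theorem, it is a convex combination of finitely many values of that vector. Each $L_{\bs{B}}$ in turn can therefore be replaced by a variable with finitely many values, coded by subintervals of $[0,1]$.

\emph{Construction:} Let $Q$ be simple, and scale the functions $\phi$ to be at most one. For each $X \in \bs{U}$, let $E_X$ be a set with $\mu_X(E_X) > 0$, and suppose that $\eta = \sum_{X \in \bs{U}} Q(X \in E_X) < 1$. Let $Q'$ be $Q$ conditioned on the event that $X \notin E_X$ for all $X \in \bs{U}$. Then $\|Q - Q'\| \le \eta$. It will be shown that $Q' \in \bs{M}(\cG)$.

A \emph{label} for block $\bs{B}$ is a choice $z$ of one cell for each node in $\partial\bs{B} \cup L_{\bs{B}}$. Let $\pi_{\bs{B}}(z)$ be the probability of the cell chosen for $L_{\bs{B}}$. For each $X \in \bs{B}$, divide $[0,1]$ into intervals of equal length, one for each label and one more, denoted by $E_X$. A node $X \in \AN(\bs{S}) \setminus \bs{S}$ is said to \emph{fail} if its value is in $E_X$.

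For $X \in \AN(\bs{S})$, define a function $\psi_X$ of $\FA(X)$, with values in $[0,1]$, as follows. If a member of the family fails, then $\psi_X = 0$. Otherwise, $\psi_X = \phi_X$ if the family is contained in $\bs{U}$. If the family meets a block, then $\psi_X$ is the indicator that its hidden members carry the same label and that its observed members lie in the cells named by that label. Finally, for one node $X$ of each block $\bs{B}$, multiply $\psi_X$ by $\phi_{\bs{B}}(z)\,\pi_{\bs{B}}(z)$, where $z$ is the label of $X$.

Let $p(\hat{s} \mid \bs{pa}(S)) = \psi_S$ for $S \in \bs{S}$. For $X \in \AN(\bs{S}) \setminus \bs{S}$, let
\begin{displaymath}
p(x \mid \bs{pa}(X)) =
\begin{cases}
\psi_X(x, \bs{pa}(X)) & \text{if } x \notin E_X, \\[2pt]
\bigl(1 - \int \psi_X \, d\mu_X\bigr) / \mu_X(E_X) & \text{if } x \in E_X.
\end{cases}
\end{displaymath}
This is a conditional density, because $\mu_X$ is a probability measure and $\psi_X \le 1$. If a node fails, then almost surely each of its children in $\AN(\bs{S}) \setminus \bs{S}$ fails, and no selection variable among its children takes its selected value. Every node in $\AN(\bs{S})$ has a directed path to $\bs{S}$, so no node fails in the selected population. The selected density of $\AN(\bs{S}) \setminus \bs{S}$ is therefore proportional to $\prod_X \psi_X$.

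Where this product is positive, all nodes of a block carry the same label, since the block is connected. That label names the true cell of every boundary node, since each boundary node shares a family with the block. Only the cell of $L_{\bs{B}}$ remains free, and it has weight $\pi_{\bs{B}}$. The intervals have equal length, so $\bs{U}$ has distribution $Q'_{\bs{U}}$, and the cells of the variables $L_{\bs{B}}$ have the required distributions, independently of each other and of $\bs{U}$. The probability of selection is positive because $\eta < 1$. Give each node outside $\AN(\bs{S})$ its conditional density from $\cR$, letting it read the cells of $\partial\bs{B} \cup L_{\bs{B}}$ from one of its parents in $\bs{B}$, and define that density arbitrarily when this parent fails. The selected distribution of $\bs{O}$ is then $Q'$.

\emph{Conclusion:} For a general $Q \in \bs{N}(\cG)$, the bound is trivial if $\varepsilon(Q) \ge 1$. Otherwise, fix sets $E_X$ with $\eta < 1$ and apply the construction to simple distributions converging to $Q$. This shows that $Q$ is at distance at most $\eta$ from $\bs{M}(\cG)$, and the infimum over the sets is $\varepsilon(Q)$. If the observed variables are categorical and $\varepsilon(Q) = 0$, then $Q$ is simple and the sets can be chosen so that $\eta = 0$, in which case $Q' = Q$.
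\end{proof}

\begin{proof}[Proof of Corollary \ref{crl:tests}]
The distance between the distributions of $n$ independent observations from $Q$ and from $Q'$ is at most $n\|Q - Q'\|$. The result follows from Theorem \ref{thm:closure}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:core}]
Suppose that $X$ lies in exactly one facet $\bs{A}$ of a complex. All factors that involve $X$ can be merged into one function of $\bs{A}$, which is a conditional density of $X$ given $\bs{A} \setminus X$ times a function of $\bs{A} \setminus X$. Conversely, every such conditional density is a function of $\bs{A}$. The hierarchical model therefore consists of the products of a density in the hierarchical model with $X$ deleted and an arbitrary conditional density of $X$ given $\bs{A} \setminus X$.

By induction, $\bs{N}(\cG)$ consists of the products of a distribution in $\HM(\bs{C})$ and a conditional distribution given $\bs{K}$ that is allowed by $\cG^\circ$. The same holds for $\bs{N}(\cG^*)$, as the selection complex of $\cG^*$ is $\bs{C}$ and has no blocks. Finally, $\bs{M}(\cG^\circ)$ consists of the same products with an arbitrary distribution over $\bs{K}$.
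\end{proof}

\begin{proof}[Proof of Corollary \ref{crl:equalities}]
The first claim follows from Theorem \ref{thm:closure}, on extending the functions $\phi$ by zero to the extra levels. Let $f$ be a polynomial of degree $m$ that vanishes on the reduced model, and let $Q$ be as in the statement. For a distribution $P$ over $\bs{O}$ with positive margin over $\bs{K}$, let $\tilde{P}$ have probabilities $q(\bs{k})\,p(\bs{o})/p(\bs{k})$. Then
\begin{displaymath}
g(P) = f(\tilde{P}) \prod_{\bs{k}} p(\bs{k})^{m+1}
\end{displaymath}
extends to a polynomial in $P$ that vanishes whenever some $p(\bs{k})$ does. Owing to Lemma \ref{lmm:core}, $g$ vanishes on $\bs{M}(\cG^\circ)$. The theorem of \citet{evans2018} gives $g(Q) = 0$. Since $\tilde{Q} = Q$, it follows that $f(Q) = 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:separation}]
Let $\bs{W} = \bs{A} \cup \bs{Z}$.

\emph{Reverse direction:} Suppose that $\bs{A}$ is not a face. By Lemma \ref{lmm:sound}, $q(\bs{w})$ is a product of factors, each of which omits a member of $\bs{A}$. Such a factor contributes equally to the two sides of Equation \ref{eq:cross}.

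\emph{Forward direction:} Suppose that $\bs{A} \subseteq \partial\bs{B}$ for a block $\bs{B}$. Split the state space of each $X \notin \bs{S}$ into two sets of positive measure, and let $b_X$ be the indicator of one of them. For $0 < \delta < 1/2$, let $\nu$ be the product density that depends only on these bits and gives each of them mean $\delta$. Let $\chi_X = b_X - \delta$ and $g_X = \prod_{Y \in \FA(X)} \chi_Y$. Let $\bs{J}$ be the set of nodes in $\AN(\bs{W} \cup \bs{S})$ whose family meets $\bs{B}$. Define
\begin{displaymath}
p(x \mid \bs{pa}(X)) = \nu(x)(1 + t_X g_X), \qquad p(\hat{s} \mid \bs{pa}(S)) = (1 + t_S g_S)/2,
\end{displaymath}
where $|t_X| < 1$ for $X \in \bs{J}$ and $t_X = 0$ otherwise. These are valid, since $\chi_X$ has mean zero under $\nu$. Then
\begin{displaymath}
q(\bs{w}) \propto \nu(\bs{w})\, h_t(\bs{w}), \qquad h_t(\bs{w}) = \mathbb{E} \prod_{X \in \bs{J}} (1 + t_X g_X),
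\end{displaymath}
where the expectation is over $\bs{B}$ under $\nu$. Differentiating $\log h_t$ once with respect to each $t_X$, $X \in \bs{J}$, at $t = 0$ gives
\begin{equation}
\label{eq:cumulant}
\sum_{\rho} (-1)^{|\rho| - 1} (|\rho| - 1)! \prod_{\bs{I} \in \rho} \mathbb{E} \prod_{X \in \bs{I}} g_X = c \prod_{Y \in \partial\bs{B}} \chi_Y^{m_Y}.
\end{equation}
Here, $\rho$ ranges over the partitions of $\bs{J}$, $m_Y \ge 1$ is the number of nodes in $\bs{J}$ whose family contains $Y$, and $c$ does not depend on $\bs{w}$.

The moment $\mathbb{E}\chi_Y^m$ is $O(\delta)$ for $m \ge 1$ and equals $\delta + O(\delta^2)$ for $m \ge 2$. Every node of $\bs{B}$ lies in its own family and in that of a child in $\AN(\bs{W} \cup \bs{S})$. The partition with one part therefore contributes $\delta^{|\bs{B}|}(1 + O(\delta))$ to $c$. For any other partition, some node of $\bs{B}$ occurs in families from two different parts, because $\bs{B}$ is connected, so the contribution is $O(\delta^{|\bs{B}| + 1})$. Fix $\delta$ so small that $c \neq 0$.

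Since $(1 - \delta)^m \neq (-\delta)^m$ for $m \ge 1$, the alternating sum of Expression \ref{eq:cumulant} over the bits of $\bs{A}$ is nonzero. Hence, the alternating sum of $\log h_t$ is nonzero for some $t$. As $|\bs{A}| \ge 2$, it equals the alternating sum of $\log q$. Thus, Equation \ref{eq:cross} fails on a set of positive measure.

If $\bs{A}$ is instead a subset of a family $\FA(X) \subseteq \bs{W}$, take $\bs{J} = \{X\}$ and $\bs{B} = \emptyset$. The derivative is then $g_X$, and the same conclusion follows.
\end{proof}

Equation \ref{eq:cross} is preserved under limits in total variation, since the marginal densities converge almost everywhere along a subsequence. DAGs that are equivalent up to closure therefore entail the same factorisation constraints. Owing to Theorem \ref{thm:separation}, entailment does not depend on the state spaces, so the variables are taken to be continuous in the proofs of Lemmas \ref{lmm:cliques} and \ref{lmm:mags} and of Theorem \ref{thm:factorisation_equivalence}. In particular, Theorem \ref{thm:closure} and Lemma \ref{lmm:core} imply that $\cG$ and $\cG^*$ entail the same constraints. They also have the same core complex.

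A node $X \in \bs{W} \setminus \bs{U}$ is \emph{last} in $\bs{W}$ if it has no other descendant in $\bs{W}$. Such a node exists whenever $\bs{W} \not\subseteq \bs{U}$, because an observed node outside $\bs{U}$ has no descendant in $\bs{U}$.

\begin{lmm}
\label{lmm:last}
If $X$ is last in $\bs{W}$, then $X$ lies in exactly one facet of $\bs{F}_{\cG}(\bs{W})$, and $\bs{F}_{\cG}(\bs{W} \setminus X) \subseteq \bs{F}_{\cG}(\bs{W})$.
\end{lmm}
\begin{proof}
$X$ has no child in $\AN(\bs{W} \cup \bs{S})$, so it lies in only one of the families considered. That family is contained in $\bs{W}$ or meets exactly one block, which proves the first claim. Every family considered for $\bs{W} \setminus X$ omits $X$ and is also considered for $\bs{W}$. Each block for $\bs{W} \setminus X$ is therefore contained in a block for $\bs{W}$, and the same holds for the boundaries.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:cliques}]
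(1) If $\bs{A} \subseteq \bs{U}$ is not a face, then $\cG$ entails $\fc{\bs{A}}{\bs{U} \setminus \bs{A}}$. If it is a face, then $\bs{N}(\cG)$ contains a distribution that violates $\fc{\bs{A}}{\emptyset}$ and makes $\bs{A}$ independent of the other variables. This distribution violates $\fc{\bs{A}}{\bs{Z}}$ for every $\bs{Z}$ and lies in $\overline{\bs{M}(\cG)}$.

(2) Let $\bs{A} \not\subseteq \bs{U}$ be a clique and let $\bs{W} \supseteq \bs{A}$. Remove last nodes from $\bs{W}$ until a set $\bs{W}' \supseteq \bs{A}$ is reached in which some $X \in \bs{A}$ is last. Each pair $\{X, Y\} \subseteq \bs{A}$ is inseparable, so it is a face of $\bs{F}_{\cG}(\bs{W}')$. Owing to Lemma \ref{lmm:last}, $\bs{A}$ is contained in the only facet that contains $X$, and $\bs{A} \in \bs{F}_{\cG}(\bs{W}') \subseteq \bs{F}_{\cG}(\bs{W})$. Thus, $\bs{A}$ is inseparable.

(3) Let $\bs{W}$ be the union of the faces of the selection complex that contain $X$. By (1) and (2), $\bs{A} \subseteq \bs{W}$, $\bs{A}$ is not a face, and every node in $\bs{W} \setminus X$ is adjacent to $X$ in the MAG. For $Q \in \bs{M}(\cG)$, integrating $q(\bs{u})$ over $\bs{U} \setminus \bs{W}$ gives a product of functions of faces and one function that omits $X$. Each factor omits a member of $\bs{A}$, so $\fc{\bs{A}}{\bs{W} \setminus \bs{A}}$ holds.
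\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:factorisation_equivalence}]
Two sets are m-separated if and only if each pair of their members is. DAGs that entail the same factorisation constraints are therefore Markov equivalent, and (1) implies (2). For the other implications, replace the DAGs by $\cG^*$ and $(\cG')^*$, so that $\bs{U} = \bs{K}$ and $\bs{U}' = \bs{K}'$. Write $\bs{F}$ and $\bs{F}'$ for their interaction complexes.

\emph{(2) implies (3):} Suppose that $\bs{K} \not\subseteq \bs{K}'$. By Lemma \ref{lmm:last}, some $X \in \bs{K} \setminus \bs{K}'$ lies in exactly one facet $\bs{A}$ of $\bs{F}'(\bs{K})$. Owing to Markov equivalence, $\bs{F}'(\bs{K})$ and $\bs{F}(\bs{K}) = \bs{C}$ have the same faces of size two. Hence, every pair in $\bs{A}$ is a face of $\bs{C}$, and every facet of $\bs{C}$ that contains $X$ is a subset of $\bs{A}$. There are at least two such facets, by the definition of the core, so $\bs{A} \notin \bs{C}$. Lemma \ref{lmm:cliques}(1) says that $\bs{A}$ is a separable clique for $\cG$. It is then one for $\cG'$, and Lemma \ref{lmm:cliques}(2) gives $X \in \bs{K}'$. This is a contradiction. By symmetry, $\bs{K} = \bs{K}'$. In both core complexes, the faces with at least two nodes are the inseparable cliques in $\bs{K}$, so the complexes are equal.

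\emph{(3) implies (1):} It will be proved by induction on $|\bs{W}|$ that $\bs{F}(\bs{W}) = \bs{F}'(\bs{W})$. If $\bs{W} \subseteq \bs{K}$, this holds because the two DAGs agree on the ancestors of the selection variables. Otherwise, let $X$ be last in $\bs{W}$ for $\cG$, and let $\bs{A}$ be the facet of $\bs{F}(\bs{W})$ that contains it. By Lemma \ref{lmm:sound}, $X$ is independent of $\bs{W} \setminus \bs{A}$ given $\bs{A} \setminus X$ throughout $\bs{M}(\cG)$, and hence throughout $\bs{M}(\cG')$. Every $Q \in \bs{M}(\cG')$ therefore satisfies
\begin{displaymath}
q(\bs{w}) = q(\bs{w} \setminus x)\, q(x \mid \bs{a} \setminus x).
\end{displaymath}
The first factor is in the hierarchical model of $\bs{F}'(\bs{W} \setminus X) = \bs{F}(\bs{W} \setminus X) \subseteq \bs{F}(\bs{W})$, so $Q_{\bs{W}} \in \HM(\bs{F}(\bs{W}))$. Theorem \ref{thm:separation} now gives $\bs{F}'(\bs{W}) \subseteq \bs{F}(\bs{W})$. The opposite inclusion follows by symmetry.
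\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equivalence}]
By Theorem \ref{thm:factorisation_equivalence}, DAGs that are equivalent up to closure are Markov equivalent and have the same core complex.

(1) It may be assumed that the core complexes are equal. Let $\bs{L}$ and $\bs{L}'$ be the sets of conditional distributions given $\bs{K}$ allowed by $\cG^\circ$ and $(\cG')^\circ$, and let $\mu$ be the reference measure of $\bs{K}$. Let $\bs{P}$ be any set of distributions over $\bs{K}$ that contains $\mu$, and write $\bs{P}\bs{L}$ for the set of products. It will be shown that
\begin{displaymath}
\bs{P}\bs{L} \subseteq \overline{\bs{P}\bs{L}'} \iff \mu\bs{L} \subseteq \overline{\mu\bs{L}'}.
\end{displaymath}
If $P_n \kappa_n \rightarrow \mu\kappa$, then $P_n \rightarrow \mu$, and $\|\mu\kappa_n - P_n\kappa_n\| = \|\mu - P_n\|$ gives $\mu\kappa_n \rightarrow \mu\kappa$. Conversely, if $\mu\kappa_n \rightarrow \mu\kappa$, then the distance between $\kappa_n$ and $\kappa$ tends to zero in $\mu$-measure, so $P\kappa_n \rightarrow P\kappa$ for every $P$ with a density. Thus, whether $\bs{P}\bs{L}$ and $\bs{P}\bs{L}'$ have the same closure does not depend on $\bs{P}$. For $\bs{P} = \HM(\bs{C})$, these are the reduced models of $\cG$ and $\cG'$. When $\bs{P}$ contains all distributions, they are $\bs{M}(\cG^\circ)$ and $\bs{M}((\cG')^\circ)$. The result follows from Theorem \ref{thm:closure}.

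(2) If $\cG'$ is equivalent to $\cG$ up to closure, then $\bs{K} = \bs{K}' \subseteq \bs{U}'$. Equality holds for $\cG^*$, which is equivalent to $\cG$ up to closure by Theorem \ref{thm:closure} and Lemma \ref{lmm:core}.

(3) Necessity was shown above. Suppose that the DAGs are Markov equivalent and have the same core complex. $\cG^\circ$ has no hidden variables, so Lemma \ref{lmm:core} describes $\bs{N}(\cG)$ by the condition $Q_{\bs{K}} \in \HM(\bs{C})$ and a list of CIs. These hold throughout $\bs{M}(\cG)$, and hence throughout $\bs{M}(\cG')$. Thus, $\bs{M}(\cG') \subseteq \bs{N}(\cG) \subseteq \overline{\bs{M}(\cG)}$. The result follows by symmetry.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:mags}]
\emph{Forward direction:} It suffices to check (i) and (ii) for the MAG of $\cG$. By Lemma \ref{lmm:cliques}, $\bs{A} \subseteq \bs{U}$, which gives (i). If $\bs{A} \cup Y$ is an inseparable clique and $Y \in \bs{U}$, then $\bs{A} \cup Y$ is a face of the selection complex, and so is $\bs{A}$. This is a contradiction. Therefore, $Y \notin \AN(\bs{S}) = \AN(\bs{A} \cup \bs{S})$, which gives (ii).

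\emph{Reverse direction:} Let $\cM$ be a MAG that satisfies the conditions, and let $\bs{U}'$ be the set of its nodes that have an undirected edge. All edges within $\bs{U}'$ are undirected. By (i), every separable clique is contained in $\bs{U}'$. No inseparable clique in $\bs{U}'$ contains a separable one. Otherwise, adding one node at a time to the separable one would produce a separable clique $\bs{A}$ and an inseparable clique $\bs{A} \cup Y$ with $Y \in \bs{U}'$, and (ii) would put an arrowhead at $Y$.

Let $\cG'$ be the canonical DAG of $\cM$ with an additional selected common child for every inseparable clique in $\bs{U}'$. The additions do not change the observed ancestors of the selection variables or the pairs of nodes that share a family. Hence, they do not change the faces of size two of any interaction complex, and the MAG of $\cG'$ is $\cM$. The nodes in $\bs{U}'$ have no parents in $\cG'$, so the faces of its selection complex with at least two nodes are exactly the cliques in $\bs{U}'$ that are inseparable for $\cG$. Lemma \ref{lmm:cliques}, applied to $\cG'$, shows that $\cG$ and $\cG'$ have the same separable cliques. The result follows from Theorem \ref{thm:factorisation_equivalence}.
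\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Owing to Lemma \ref{lmm:cliques}(3), the separable cliques are identified correctly. Each additional query is specified by a node $X$ and two disjoint subsets of $\ADJ(X)$, which gives the bound.

Let $\mathfrak{M}$ be the set of MAGs described in Lemma \ref{lmm:mags}. For $\cM \in \mathfrak{M}$, let $\cM^+$ be its extension to the enlarged skeleton in which the added cycles are undirected and all edges at $\bs{D}$ are directed out of $\bs{D}$. $\cM^+$ is ancestral, because the nodes in $\bs{T}$ have no arrowheads by (i), and the children of $\bs{D}$ already have arrowheads by (ii).

The sets (a)--(d) are separating sets in $\cM^+$. This is immediate for (a). In the other cases, a path between the two nodes cannot use an added cycle, and it is blocked if it has an interior node in $\bs{D}$. Conditioning on nodes in $\bs{D}$ opens no collider, because these nodes have no parents. This proves (b). In case (c), suppose that $D \rightarrow V \cdots Y$ is a connecting path. If $X$ is on it, the subpath from $X$ to $Y$ is connecting in $\cM$ given $\Sep(X, Y)$. If not, the same is true of the path obtained by replacing $D \rightarrow V$ with $X \rightarrow V$, an edge that exists by (ii). Either way, there is a contradiction. In case (d), $Y \in \bs{D} \cup \bs{T}$, since an observed $Y$ either belongs to the clique $\bs{A}$ for which $D$ was added or forms a separable clique with it. A connecting path has no colliders and starts with an edge out of $D$, so it is directed. It then ends with an arrowhead at $Y$, which is impossible.

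It follows that each $\cM^+$ is a MAG and, by (M2), that all of them are Markov equivalent. Conversely, let $\cM'$ be any MAG in their Markov equivalence class. By (M2), its induced subgraph over $\bs{O}$ is Markov equivalent to the MAG of $\cG$. Each added cycle is chordless and has no colliders in $\cM'$. An arrowhead on it would force the next edge to be directed onwards, and eventually produce a directed cycle, so the cycle is undirected and (i) holds. If $\bs{A}$ is a separable clique and $\bs{A} \cup Y$ is an inseparable one, then $Y$ is an unshielded collider between the two nodes added for $\bs{A}$. Hence, $Y$ has no undirected edge, which together with (i) gives (ii).

Therefore, the induced subgraphs over $\bs{O}$ of the MAGs in the class are exactly the members of $\mathfrak{M}$. By (M3), the algorithm returns exactly the edge marks that they share.
\end{proof}

\end{document}
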